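# Adaptive Experiments in Finite Populations: Competing with the Bayes-Optimal Policy at Every Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment that ends by deploying one treatment pays both for its length and for the regret of the treatments it assigns. Qin and Russo (2024) characterized efficient policies for this objective when the population size tends to infinity and the arm means stay fixed. This paper treats populations of every size. For any independent priors with finite means, any number of arms and any experimentation fees, we give an explicit policy whose expected cost is at most 7.91 times that of the Bayes-optimal policy. There is no additive term, and the policy solves only one-arm problems. Varying one parameter traces the Pareto frontier between length and regret to within the same factor. For best-arm identification, we show that ordinary top-two Thompson sampling, with a simple stopping rule, is within a factor 2.87 of Bayes-optimal under every independent prior. No stopping rule can lower that factor below 2.31.

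## 1 Introduction

Many adaptive experiments end with a rollout. The experimenter assigns treatments sequentially, learns from the outcomes, and at some point gives one treatment to everyone who remains. A good policy assigns few poor treatments and reaches the rollout quickly.

Qin and Russo (2024) combined these goals in a single cost and developed a sharp theory of policies that minimize it. Their theory contains the regret bound of Lai and Robbins (1985) and the best-arm identification bound of Garivier and Kaufmann (2016) as limiting cases. It holds the arm means fixed while the population grows, so it is always worthwhile to find the best arm. As they explain, this excludes small populations, expensive experiments and nearly indistinguishable treatments. In those settings the experimenter must also decide which uncertainties to leave unresolved.

Given a prior, the natural benchmark at a finite population size is the Bayes-optimal policy. It solves a dynamic program whose state space is exponential in the number of arms, and the deployment option breaks the index theorem of Gittins (1979). Policies that earn a fixed fraction of the optimal *welfare* are known for related problems. Such a guarantee permits an excess cost proportional to the population size, whereas the optimal cost is typically sublinear. It therefore says little about length or regret.

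Our goal is to match the optimal *cost* itself, up to a universal constant, with a policy that avoids the joint dynamic program.

### 1.1 Contributions

We assume that the arms are independent under the prior and that their qualities are integrable. Outcome distributions are unrestricted.

1. **A guarantee at every population size.** Theorem 1 gives a policy whose length-regret cost is at most $5e/(e-1)<7.91$ times the Bayes optimum. The factor does not depend on the population size, the number of arms, the fees or the priors. To our knowledge, this is the first such guarantee for this objective.

2. **The finite-population Pareto frontier.** Any attainable pair of length and regret can be matched, to within the same factor in both coordinates, by randomizing between two settings of one parameter (Corollary 1).

3. **Implications for top-two Thompson sampling.** For best-arm identification, the fair-coin algorithm of Russo (2020) needs no modification. With a suitable stopping rule, its worst-case ratio to the Bayes optimum lies between 2.31 and 2.87 (Theorem 2 and Proposition 1).

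4. **Insight into the nature of near-optimal policies.** At every posterior, one of a few simple moves recovers a constant fraction of its cost by lowering the optimal future cost (Proposition 2). The experimenter need not know which move this is. It suffices to divide expected spending among them in fixed shares.

**Limitations.** Our guarantees are averages over a known prior, and the proofs use independence across arms throughout. We do not claim that 7.91 or 2.87 is the best constant. The results complement the exact instance-by-instance asymptotics of Qin and Russo (2024) and do not imply them.

## 2 Analytical teaser

Three examples show that familiar policies can be arbitrarily far from optimal. The population has size $n$, and the cost is regret plus a fixed fee $c>0$ per experimental assignment.

**Policies compared.**

1. *Top-two Thompson sampling.* Take $k$ Bernoulli arms with independent uniform priors. As $k\to\infty$, this algorithm costs at least $n/3-o(1)$, whatever its coin bias and stopping rule. The optimal cost is $O(\sqrt n\ln n)$. Appendix E gives the details.

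2. *One-arm lookahead.* Let $\theta_1$ be uniform on $\{1,5\}$ and $\theta_2$ uniform on $\{-2,2\}$, with noiseless outcomes. Measuring only one arm never changes the deployment decision. A rule that stops when no single arm is worth measuring therefore stops at once and pays $n/4$. Measuring both arms costs $O(1)$.

3. *An index policy.* Let $\theta_1$ be uniform on $\{2,4\}$ and $\theta_2=1$, again without noise. Consider the policy that takes the arm with the largest index (Section 5.1) and follows that arm's one-arm solution. For large $n$ it pays to measure arm 1, although deploying arm 1 immediately costs zero.

**Findings and observations.** Posterior sampling keeps looking for the best arm when a good one would do. One-arm lookahead overlooks measurements that are valuable only together. An index ignores whether the competition makes a measurement relevant. Our policy combines posterior sampling with an index so that each covers the other's failures.

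## 3 Literature review

Experimenting and then treating the rest of a finite population goes back to Anscombe (1963), who considered two treatments. With many arms, the discounted problem is a stoppable bandit (Glazebrook, 1979), a special case of the superprocesses of Whittle (1980). Index policies are optimal for these only under additional conditions. Chick and Gans (2009) and Chick and Frazier (2012) build selection procedures from one-arm stopping problems. The index we use comes from this literature. Goel et al. (2009) used the discount factor $1-1/n$ as a proxy for horizon $n$.

Approximation algorithms are known for Bayesian bandits and budgeted learning (Guha and Munagala, 2013), for Pandora's box with optional inspection (Beyhaghi and Cai, 2023; Fu et al., 2023), and for selection with costly information (Chawla et al., 2024, 2025). Their objectives include the value of the chosen arm. Regret is measured relative to the best arm, and multiplicative guarantees do not survive that subtraction.

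The optimality theory of top-two Thompson sampling is asymptotic (Russo, 2020; Shang et al., 2020; Qin and You, 2023). Non-asymptotic bounds for other top-two rules appear in Jourdan and Degenne (2023) and Nguyen and Dam (2026). They are stated at a fixed instance and do not compare with the Bayes optimum. Jang et al. (2024) and Russo and Pacchiano (2026) study the order of the Bayesian sample complexity as the error probability vanishes, with constants that depend on the prior and the number of arms.

The closest work in method is that of Sellke and Valiant (2026). Settling a conjecture of Guha and Munagala (2014), they show that Thompson sampling selects a suboptimal arm at most twice as often, in expectation, as any policy. We borrow their device of replaying a competing policy after one measurement has been taken early, and their induction is the model for Appendix C. Their objective has no fee, no deployment decision and no weighting by gaps. The first example in Section 2 shows that posterior sampling alone does not suffice for our objective.

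Lemma 5 specializes the decision-tree inequality of O'Donnell et al. (2005), which Blanc et al. (2021) used to analyze query strategies. Our random deadlines adapt the randomized solution of the ski-rental problem (Karlin et al., 1994). Ma and Tzamos (2023) apply related ideas to buying information.

## 4 Problem formulation

There are $k\ge2$ arms and $n\ge2$ individuals. Arm $i$ is described by a random sequence
$$Z_i=(\theta_i,Y_{i,1},Y_{i,2},\dots).$$
Here $\theta_i\in\mathbb R$ is its unknown quality, and $Y_{i,j}$ is the real outcome revealed by its $j$th measurement.

**Assumption 1.** The sequences $Z_1,\dots,Z_k$ are independent, their laws are known, and $\mathbb E|\theta_i|<\infty$ for every $i$.

The standard example draws each $\theta_i$ from a prior and then draws i.i.d. outcomes with mean $\theta_i$. Unknown variances and nonparametric priors are also covered. Let $\theta^*=\max_i\theta_i$ and $I^*=\arg\max_i\theta_i$. Ties are always broken in favor of the lowest label.

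In period $t=0,\dots,n-1$, a policy either measures an arm $I_t$ or stops and deploys an arm $\hat I$. If it stops at time $\tau$, then $I_t=\hat I$ for all $t\ge\tau$. If it never stops, $\tau=n$. Policies may randomize.

### 4.1 Length-regret objectives

Measuring arm $i$ incurs a fee $c_i\ge0$. Define
$$\mathrm{Cost}(n,\pi)=\mathbb E^\pi\Big[\sum_{t<\tau}c_{I_t}+\sum_{t<n}(\theta^*-\theta_{I_t})\Big].$$
Write $\mathrm{Length}(\pi)=\mathbb E^\pi[\tau]$, and let $\mathrm{Regret}(\pi)$ be the expectation of the second sum. With a common fee $c$, the cost is $c\cdot\mathrm{Length}+\mathrm{Regret}$. This is the prior average of the length-regret objective of Qin and Russo (2024).

### 4.2 Best-arm identification

We also consider the Lagrangian form of best-arm identification. Here $\tau$ is not bounded by $n$, and the objective is
$$\mathrm{Risk}(n,\pi)=\mathrm{Length}(\pi)+n\cdot\mathrm{Error}(\pi),\qquad \mathrm{Error}(\pi)=\mathbb P^\pi(\hat I\ne I^*).$$

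### 4.3 Posterior notation

A *state* $s=(s_1,\dots,s_k)$ lists the outcomes observed from each arm. Under the posterior $\mathbb P_s$, the arms are independent and the law of arm $i$ depends only on $s_i$. We fix regular conditional laws and discard a null set of states, so that posterior means are finite and the tower property holds. The random state reached by measuring arm $i$ once is $s^i$. Throughout,
$$\gamma=1-1/n,\qquad \gamma^\infty=0.$$

## 5 Main results

### 5.1 An algorithm template

At a state $s$, the policy uses three ingredients.

**The leader.** Let $m_i=\mathbb E_s\theta_i$ and $\ell=\arg\max_i m_i$. The leader's expected regret and the expected cost of measuring arm $i$ are
$$r=\mathbb E_s\theta^*-m_\ell,\qquad C_i=c_i+r+m_\ell-m_i.$$

**The challenger.** When $r>0$, define
$$q_j=\frac{\mathbb E_s\big[(\theta_j-\theta_\ell)\mathbf 1(I^*=j)\big]}{r}.$$
This is a probability vector with $q_\ell=0$. It is the Thompson sampling distribution, weighted by the margin over the leader.

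**The index.** Fix an arm $i$ and a number $z$, and consider the following one-arm problem with discount factor $\gamma$. In each period one may measure the arm and earn $\theta_i-c_i-z$. One may also end the problem, either by deploying the arm for a payment $n(\theta_i-z)$ or by quitting for zero. If $x$ is the arm's state and $x^+$ its next state, the value satisfies
$$v_i(x;z)=\max\{0,\ n(m_i(x)-z),\ u_i(x;z)\},\qquad u_i(x;z)=m_i(x)-c_i-z+\gamma\,\mathbb E_x v_i(x^+;z).\tag{1}$$
The larger of the last two entries in the maximum is continuous in $z$ and decreases with slope at most $-1$. Its unique zero is the *index* $z_i(x)$. Thus $z_i(x)\ge m_i(x)$, and $v_i(x;z)=0$ whenever $z\ge z_i(x)$.

Let $g$ be the arm with the largest index, and let $z$ be that index. A *run* measures $g$ once and then, with $z$ held fixed, keeps measuring it while
$$u_g(x;z)>\max\{0,\ n(m_g(x)-z)\}.$$
Let $\sigma\in\{1,2,\dots,\infty\}$ be the length of the run. Its expected discounted cost is
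$$K_{\rm run}=\mathbb E_s\sum_{t<\sigma}\gamma^t(c_g+\theta^*-\theta_g).$$

**Algorithm 1 (Index-assisted top-two sampling).**

1. Draw an independent deadline $D\in\{0,\dots,n-1\}$ with
$$\mathbb P(D\ge t)=\frac{\gamma^t-\gamma^n}{(1-t/n)(1-\gamma^n)},\qquad 0\le t<n.\tag{2}$$
If the experiment is still going in period $D$, deploy the current leader, even in the middle of a run.

2. Compute $\ell,r,g,z$ at the current state. If $r=0$ or $z=m_\ell$, deploy $\ell$.

3. Otherwise, choose one move from the table with probability proportional to its share divided by its cost. Carry it out and, unless it deploys, return to step 2.

| Move | Share | Cost |
|---|---|---|
| Measure the leader $\ell$ | $1$ | $C_\ell$ |
| Measure challenger $j$, for each $j\ne\ell$ | $2q_j$ | $C_j$ |
| Make a run on $g$ | $1$ | $K_{\rm run}$ |
| If $g\ne\ell$: measure $g$ once | $1$ | $C_g$ |
| If $g=\ell$: deploy $\ell$ | $1$ | $nr$ |

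The available shares sum to five, and every cost is at least $r>0$. Dividing by costs makes the expected *spending* on each move proportional to its share. When fees are small and the leader is nearly certain to be best, measuring it is cheap, so it is measured often. This parallels the cost-aware exploitation rate of Qin and Russo (2024).

### 5.2 Near-optimality at every population size

**Theorem 1.** Under Assumption 1, for every $k$, $n$ and $c_1,\dots,c_k\ge0$,
$$\mathrm{Cost}(n,\text{Algorithm 1})\le\rho\,\inf_\pi\mathrm{Cost}(n,\pi),\qquad \rho=\frac{5e}{e-1}<7.91.$$

**Remark 1 (Computation).** The algorithm uses only marginal posteriors and one-arm problems. Suppose, for example, that outcomes are Bernoulli and the priors have finite support. Outcomes after an arm's $n$th measurement can be made constant without changing the problem. Each arm then has $O(n^2)$ distinct posteriors. Its index is the least $z$ for which some supersolution of (1) vanishes at the current state, which is a linear program. The remaining quantities are finite sums and linear recursions. The decision probabilities are therefore computable in time polynomial in $k$, $n$ and the input size.

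### 5.3 Tracing the Pareto frontier between length and regret

Let $\pi_c$ be Algorithm 1 with a common fee $c\ge0$.

**Corollary 1.** Suppose some policy has length $L$ and regret $R$. For every $\eta>0$, an initial randomization between two policies $\pi_c$ and $\pi_{c'}$ has length at most $\rho L+\eta$ and regret at most $\rho R+\eta$.

An experimenter who is unsure how to price time can thus simulate this one-parameter family and choose among the resulting pairs.

### 5.4 Top-two Thompson sampling for best-arm identification

Let $p_i=\mathbb P_s(I^*=i)$ and $\varepsilon=1-\max_ip_i$. Top-two Thompson sampling (TTTS) draws an arm from $p$, redraws until it obtains a different arm, and measures one of the two according to a fair coin. When $\varepsilon>0$, it measures arm $i$ with probability
$$\psi_i=\frac{p_i}{2}\Big(1+\sum_{j\ne i}\frac{p_j}{1-p_j}\Big).\tag{3}$$

We attach a stopping rule. A *check* draws an arm from the current $p$. If the draw is the most probable arm, nothing happens. Otherwise TTTS takes one measurement, using fresh draws. The policy $\mathrm{TTTS}_h$ performs $h$ checks and then deploys the most probable arm. The checks affect only when the experiment ends.

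**Theorem 2.** Under Assumption 1, suppose some policy has length $L$ and error $\delta$. Then for every $h\ge1$,
$$\mathrm{Length}(\mathrm{TTTS}_h)\le\tfrac83L+h\delta,\qquad \mathrm{Error}(\mathrm{TTTS}_h)\le\delta+\frac{8L}{3h}.$$
If $h$ is drawn from $\{0,\dots,\lfloor8n/3\rfloor-1\}$ with probabilities proportional to $\gamma^{-h}$, the resulting policy $\tilde\pi$ satisfies
$$\mathrm{Risk}(n,\tilde\pi)\le\frac{8/3}{1-e^{-8/3}}\,\inf_\pi\mathrm{Risk}(n,\pi)\le2.87\,\inf_\pi\mathrm{Risk}(n,\pi).$$

For example, when $L,\delta>0$, taking $h=\lceil8L/(3\delta)\rceil$ gives error at most $2\delta$ and length at most $16L/3+1$.

In the asymptotic theory, a fair coin loses at most a factor of two (Russo, 2020; Qin and Russo, 2024). Over the class of problems in Assumption 1, the loss can be larger.

**Proposition 1.** For every $\alpha<2/(1-e^{-2})=2.313\ldots$, there are a three-arm problem and a value of $n$ such that TTTS, with any stopping and deployment rule, has risk greater than $\alpha\inf_\pi\mathrm{Risk}(n,\pi)$.

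The example uses outcomes that are not conditionally i.i.d.

## 6 Characterizing near-optimality by the efficiency of moves

We analyze Algorithm 1 through a discounted problem with infinitely many periods. The cost of period $t$ is
$$\kappa_t=\theta^*-\theta_{I_t}+c_{I_t}\mathbf 1(t<\tau)\ge0,$$
and $V(s)=\inf_\pi\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\kappa_t$.

We use a standard fact (Bertsekas and Shreve, 1978, Chapter 9). In a Borel model with nonnegative costs and finitely many actions, the optimal cost is measurable and solves Bellman's equation, and a stationary policy attaining the minimum in that equation is optimal. Here the equation is
$$V(s)=\min\Big\{nr,\ \min_i\big[C_i+\gamma\,\mathbb E_sV(s^i)\big]\Big\}.$$
Fix a deterministic optimal policy $\pi^*$ that only ever deploys the current leader. The same fact gives (1), after subtracting the one-arm rewards from $(\theta_i-z)^+$ in every period.

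If a move lasts $\sigma'$ periods and ends in state $s'$, its *progress* is $V(s)-\mathbb E_s[\gamma^{\sigma'}V(s')]$. The progress of deployment is $V(s)$. The *efficiency* of a move is its progress divided by its cost, so an optimal move has efficiency one. Write $\varphi_i$, $\varphi_{\rm run}$ and $\varphi_{\rm dep}$ for the efficiencies of measuring $i$, making a run and deploying the leader. Let $\varphi_\circ=\varphi_g$ if $g\ne\ell$, and $\varphi_\circ=\varphi_{\rm dep}$ if $g=\ell$.

**Proposition 2.** At every state with $r>0$ and $z>m_\ell$,
$$\varphi_\ell+2\sum_jq_j\varphi_j+\varphi_{\rm run}+\varphi_\circ\ge1.$$

**Theorem 3.** Started from any state $s$ and run without a deadline, Algorithm 1 has expected discounted cost at most $5V(s)$.

**Novelty in the analysis.** Proposition 2 joins two arguments that apply in opposite circumstances. If $\pi^*$ is likely to measure an arm soon, little is lost by measuring it now. If $\pi^*$ is unlikely to use arm $g$ soon, little is lost by a run on $g$, because the interchange argument behind the index theorem fails only when $g$ is deployed in mid-run.

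One difficulty remains. Before measuring an arm, $\pi^*$ may learn that the regret of doing so is smaller than it now appears. It can learn this only by measuring other arms, and the weights $q_j$ ensure that measuring the challenger is then efficient. None of these arguments requires an estimate of $V$.

## 7 Conclusion

For independent arms, one-arm indices and posterior sampling together come within a universal factor of the Bayes-optimal tradeoff between length and regret. For best-arm identification, posterior sampling is enough. We leave open the exact worst-case ratio of top-two Thompson sampling, whether the length-regret cost admits a polynomial-time approximation scheme, and whether similar guarantees hold with batched feedback.

## Outline of appendix

1. Appendix A proves Proposition 2.
2. Appendix B deduces Theorem 3, Theorem 1 and Corollary 1.
3. Appendix C proves Theorem 2.
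4. Appendix D proves Proposition 1.
5. Appendix E supplies the details for Section 2.

Every value function in Appendices A and B is bounded in absolute value by a constant times $1+\sum_j\mathbb E_s|\theta_j|$. Under any policy, this bound is a uniformly integrable martingale. This justifies optional stopping and makes discounted remainder terms vanish.

## A Proof of Proposition 2

Fix a state $s$ with $r>0$ and $z>m_\ell$. The symbols $\ell,r,q,g,z,C_i$ refer to this state. Start $\pi^*$ from $s$ in period 0, and define:

- $A_t$, the set of arms it has not measured before period $t$;
- $T_i$, the first period in which it measures arm $i$;
- $T$, the first period in which it measures or deploys $g$.

These times may be infinite. Write $q(A)=\sum_{j\in A}q_j$. The proof rests on two lemmas.

**Lemma 1.** For every arm $i$,
$$\varphi_i\ge\mathbb E\big[\gamma^{T_i}q(A_{T_i})\mathbf 1(T_i\le T_\ell)\big].$$
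Moreover, $\varphi_{\rm dep}\ge\mathbb E\big[\gamma^\tau q(A_\tau)\mathbf 1(\hat I=\ell,\ \ell\in A_\tau)\big]$.

**Lemma 2.** $\varphi_{\rm run}\ge1-\mathbb E\gamma^T$.

*Proof of Proposition 2.* Let $S=\min\{T,T_\ell\}$. On $\{S<\infty\}$, put $a=q(A_S)\in[0,1]$.

Neither $\ell$ nor $g$ is measured before period $S$. In that period, $\pi^*$ measures $\ell$, measures $g$ or deploys $g$. If $g\ne\ell$, it cannot deploy $g$: the posterior means of both arms are unchanged, so $g$ is not the leader. Whether or not $g=\ell$, Lemma 1 therefore gives
$$\varphi_\ell+\varphi_\circ\ge\mathbb E[\gamma^Sa].$$

List the arms measured before $S$ as $j_1,j_2,\dots$, in order of first measurement. Put $a_0=1$ and $a_h=a_{h-1}-q_{j_h}$. Then $q(A_{T_{j_h}})=a_{h-1}$ and $2q_{j_h}a_{h-1}\ge a_{h-1}^2-a_h^2$. Since $T_{j_h}<S\le T_\ell$, Lemma 1 and telescoping give
$$2\sum_jq_j\varphi_j\ge\mathbb E[\gamma^S(1-a^2)].$$

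As $a+1-a^2\ge1$, the two bounds sum to at least $\mathbb E\gamma^S\ge\mathbb E\gamma^T$. Adding Lemma 2 completes the proof. ∎

### A.1 Proof of Lemma 1

Consider the policy that measures $i$ in period 0, stores the outcome, and then imitates $\pi^*$ started from $s$. When $\pi^*$ first asks for arm $i$, the policy supplies the stored outcome without using a period.

Let $\kappa_t$ be the costs of $\pi^*$. Those before $T_i$ are delayed by one period, and those after $T_i$ occur at their original times. Comparing the continuation with an optimal one from $s^i$, and using $\kappa_t\ge0$, we obtain
$$\gamma\,\mathbb EV(s^i)\le\mathbb E\Big[\sum_{t<T_i}\gamma^{t+1}\kappa_t+\sum_{t>T_i}\gamma^t\kappa_t\Big]\le V(s)-\mathbb E[\gamma^{T_i}\kappa_{T_i}].$$
Hence $C_i\varphi_i\ge\mathbb E[\gamma^{T_i}\kappa_{T_i}]$.

For any set $A$ containing $\ell$,
$$\max_{j\in A}\theta_j-\theta_\ell\ge(\theta^*-\theta_\ell)\mathbf 1(I^*\in A),$$
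and the right side has mean $rq(A)$ under $\mathbb P_s$. Let $\mathcal F_t$ be the history of $\pi^*$ before period $t$. Given $\mathcal F_t$, the arms in $A_t$ have the same joint law as under $\mathbb P_s$. Since $\theta^*\ge\max_{j\in A_t}\theta_j$,
$$\mathbb E[\theta^*-\theta_\ell\mid\mathcal F_t]\ge rq(A_t)\qquad\text{on }\{\ell\in A_t\}.\tag{4}$$

On the $\mathcal F_t$-measurable event $\{T_i=t\le T_\ell\}$, both $i$ and $\ell$ lie in $A_t$. There,
$$\mathbb E[\kappa_t\mid\mathcal F_t]\ge c_i+m_\ell-m_i+rq(A_t)\ge C_i\,q(A_t),$$
because $c_i+m_\ell-m_i\ge0$ and $q(A_t)\le1$. This proves the first claim.

For the second, retain only the costs after deployment:
$$V(s)\ge\mathbb E\big[\gamma^\tau n(\theta^*-\theta_\ell)\mathbf 1(\hat I=\ell,\ \ell\in A_\tau)\big].$$
Apply (4) and divide by $nr$. ∎

### A.2 A supporting lemma

For any number $z$ and state $s'$, define
$$U(s')=n(\mathbb E_{s'}\theta^*-z)-V(s').$$
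Call $\theta_{I_t}-z-c_{I_t}\mathbf 1(t<\tau)$ the *reward* in period $t$. Reward and cost sum to $\theta^*-z$ in every period. Thus $U$ is the optimal expected discounted reward, and $\pi^*$ attains it.

Call a function $f$ *$j$-excessive* if at each state $s'$ in its domain,
$$f(s')\ge n(m_j(s')-z)\quad\text{and}\quad f(s')\ge m_j(s')-c_j-z+\gamma\,\mathbb E_{s'}f(s'^{\,j}).$$
This property is preserved by averaging. It is also preserved by adding a nonnegative function that does not depend on the state of arm $j$.

**Lemma 3.** The function $U$ is $j$-excessive for every $j$, and $U(s')\le\sum_jv_j(s'_j;z)$.

*Proof.* The first claim is Bellman's equation. By (1), each $v_j$ is nonnegative and $j$-excessive, so their sum is $j$-excessive for every $j$. By optional stopping, the sum bounds the expected discounted reward of every policy. ∎

### A.3 Proof of Lemma 2

Write a state as $(x,y)$, where $x$ belongs to arm $g$ and $y$ to the other arms. Let $s=(x_0,y_0)$ and
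$$v(x)=v_g(x;z),\qquad w(y)=\sum_{j\ne g}v_j(y_j;z).$$
Since $z$ is the largest index, $v(x_0)=w(y_0)=0$. Since $z>m_\ell\ge m_g$, the definition of the index also gives $u_g(x_0;z)=0$.

Call a state $x$ reached by the run *live* if the run takes another measurement there, and *final* otherwise. From either kind of state, let $\sigma$ be the remaining length of the run and $\bar x$ its final state. At live states $v=u_g$, and at final states $v=n(m_g-z)^+$. Iterating (1) gives
$$v(x)=\mathbb E_x\Big[\sum_{t<\sigma}\gamma^t(\theta_g-c_g-z)+\gamma^\sigma v(\bar x)\Big].\tag{5}$$

Let $B=\{\sigma<\infty,\ m_g(\bar x)\le z\}$. On $B$ we have $v(\bar x)=0$. On $\{\sigma<\infty\}\setminus B$ we have $v(\bar x)=n(m_g(\bar x)-z)$. Since $U$ is $g$-excessive, in both cases
$$n(m_g(\bar x)-z)\le v(\bar x)+\mathbf 1_BU(\bar x,y)\le U(\bar x,y).\tag{6}$$

For live or final $x$, define $N(x)=\mathbb E_x\sum_{t<\sigma}\gamma^t$ and
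$$\Psi(x,y)=v(x)+\mathbb E_x\big[\gamma^\sigma\mathbf 1_BU(\bar x,y)\big]+\big(1-\mathbb E_x[\gamma^\sigma\mathbf 1_B]\big)w(y).$$

**Step 1: Four properties of $\Psi$.**

(a) *$\Psi$ is $j$-excessive for every $j\ne g$.* It is the nonnegative term $v(x)$ plus an average of the $j$-excessive functions $U(\bar x,\cdot)$ and $w$. The averaging weights do not depend on $y$.

(b) *At a live state, measuring $g$ yields at most $\Psi$.* Indeed, $v=u_g$ there, so
$$m_g(x)-c_g-z+\gamma\,\mathbb E_x\Psi(x^+,y)=\Psi(x,y)-(1-\gamma)w(y)\le\Psi(x,y).$$

(c) *At a final state, $U\le\Psi$.* If $m_g(x)\le z$, then $\Psi=U$. Otherwise $\Psi=v+w$, and Lemma 3 applies.

(d) *At a live state, deploying $g$ yields at most $\Psi+c_gN$.* By (5), the left inequality in (6), and $w\ge0$,
$$\Psi(x,y)\ge\mathbb E_x\Big[\sum_{t<\sigma}\gamma^t(\theta_g-c_g-z)+\gamma^\sigma n(\theta_g-z)\Big]=n(m_g(x)-z)-c_gN(x).$$

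**Step 2: Comparing the run with $\pi^*$.** Follow $\pi^*$ until it deploys or the state of $g$ becomes final. Let $E$ be the event that it deploys $g$ at a live state $x_\tau$. Properties (a)–(d) and optional stopping give
$$U(s)\le\Psi(x_0,y_0)+c_g\,\mathbb E\big[\gamma^\tau N(x_\tau)\mathbf 1_E\big].$$
By (5), the right inequality in (6), and $w(y_0)=0$,
$$\begin{aligned}\Psi(x_0,y_0)&\le\mathbb E_s\Big[\sum_{t<\sigma}\gamma^t(\theta_g-c_g-z)+\gamma^\sigma U(\bar x,y_0)\Big]\\&=n(\mathbb E_s\theta^*-z)-K_{\rm run}-\mathbb E_s[\gamma^\sigma V(\bar x,y_0)].\end{aligned}$$
Combining these bounds with the definitions of $U$ and $\varphi_{\rm run}$ gives
$$(1-\varphi_{\rm run})K_{\rm run}\le c_g\,\mathbb E\big[\gamma^\tau N(x_\tau)\mathbf 1_E\big].\tag{7}$$

**Step 3: Bounding the remainder.** Now let $\sigma$ be the full length of the run from $x_0$, computed on the same outcome sequence of arm $g$ that $\pi^*$ uses. On $E$, let $\nu$ be the number of times $\pi^*$ measures $g$. These measurements occur in periods $T,\dots,\tau-1$, so $\tau\ge T+\nu$. Hence, on $E$,
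$$\gamma^\tau N(x_\tau)=\mathbb E\Big[\sum_{\nu\le t<\sigma}\gamma^{\tau+t-\nu}\,\Big|\,\mathcal F_\tau\Big]\le\mathbb E\Big[\gamma^T\sum_{t<\sigma}\gamma^t\,\Big|\,\mathcal F_\tau\Big].$$
The time $T$ is determined by the outcomes of arms other than $g$, while $\sigma$ is determined by those of $g$. They are therefore independent, and the right side of (7) is at most $c_gN(x_0)\,\mathbb E\gamma^T$. Finally, $c_gN(x_0)\le K_{\rm run}$, which proves the lemma. ∎

## B Proofs of Theorem 3, Theorem 1 and Corollary 1

### B.1 Proof of Theorem 3

We claim that at every decision point, the expected cost of the next move is at most five times its expected progress.

If $r=0$, deployment costs nothing. If $z=m_\ell$, Lemma 3 gives $U(s)\le0$, that is, $V(s)\ge nr$. Deployment then makes progress at least equal to its cost.

Otherwise, a move $a$ with share $\lambda_a$ and cost $K_a$ is chosen with probability $\lambda_a/(WK_a)$, where $W$ is the normalizing constant. The expected cost is $\sum_a\lambda_a/W=5/W$. The expected progress is $\sum_a\lambda_a\varphi_a/W$, which is at least $1/W$ by Proposition 2. This proves the claim.

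Let $0=t_0<t_1<\cdots$ be the decision times, set to $\infty$ once no further decision occurs, and let $s(t)$ be the state in period $t$. The expected discounted cost of the $j$th move is at most
$$5\,\mathbb E\big[\gamma^{t_j}V(s(t_j))-\gamma^{t_{j+1}}V(s(t_{j+1}))\big].$$
Sum over $j$ and use $V\ge0$. ∎

### B.2 Proof of Theorem 1

**Lemma 4.** Let $s_0$ be the initial state.

(i) $V(s_0)\le\inf_\pi\mathrm{Cost}(n,\pi)$.

(ii) If a policy has expected discounted cost $J$, then imposing the deadline (2) gives a policy $\pi$ with $\mathrm{Cost}(n,\pi)\le J/(1-\gamma^n)$.

Theorem 1 follows from Theorem 3, Lemma 4 and $\gamma^n\le1/e$.

*Proof of Lemma 4.* Take any policy and put $a_t=\mathbb E\kappa_t$. Impose an independent deadline $D\in\{0,\dots,n-1\}$, at which the leader is deployed if the policy has not yet stopped. Given $D$, each period $t<D$ still has expected cost $a_t$. Each period $t\ge D$ has expected cost at most $a_D$, because the leader minimizes conditional expected regret. Write $Q_t=\mathbb P(D\ge t)$, so $Q_n=0$.

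For (i), start from a policy for population size $n$ and take $Q_t=(1-t/n)\gamma^{-t}$. This sequence starts at one and is nonincreasing. The resulting discounted cost is at most
$$\sum_{t<n}a_t\gamma^t\big[Q_{t+1}+n(Q_t-Q_{t+1})\big]=\sum_{t<n}a_t\,n\big[\gamma^tQ_t-\gamma^{t+1}Q_{t+1}\big]=\sum_{t<n}a_t.$$

For (ii), the right side of (2) is the average of $\gamma^t,\dots,\gamma^{n-1}$ divided by $1-\gamma^n$. It starts at one and decreases, so it defines a distribution. The cost over $n$ periods is at most
$$\sum_{t<n}a_t\big[(n-t)Q_t-(n-t-1)Q_{t+1}\big]=\frac{\sum_{t<n}\gamma^ta_t}{1-\gamma^n}\le\frac{J}{1-\gamma^n}.\qquad∎$$

### B.3 Proof of Corollary 1

Let $(L_c,R_c)$ be the length and regret of $\pi_c$. Theorem 1 gives
$$cL_c+R_c\le\rho(cL+R)\qquad\text{for all }c\ge0.$$
Suppose $(\rho L,\rho R)$ lies outside the closure of $\mathrm{conv}\{(L_c,R_c):c\ge0\}+\mathbb R_+^2$. Separation gives $\alpha,\beta\ge0$, not both zero, with
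$$\rho(\alpha L+\beta R)<\inf_c(\alpha L_c+\beta R_c).$$
If $\beta>0$, taking $c=\alpha/\beta$ is a contradiction. If $\beta=0$, letting $c\to\infty$ in $L_c\le\rho L+\rho R/c$ is a contradiction.

Some point of the convex hull is therefore at most $(\rho L+\eta,\rho R+\eta)$ in both coordinates. By Carathéodory's theorem, it lies in a triangle spanned by three of the points $(L_c,R_c)$. Moving in direction $(-1,-1)$ to an edge gives the required mixture of two policies. ∎

## C Proof of Theorem 2

**Lemma 5.** Fix a state with $\varepsilon>0$. Suppose a policy started there stops almost surely, has error $\delta$, and measures arm $i$ at least once with probability $d_i$. Then
$$\sum_i\psi_id_i\ge\tfrac38\,(1-\delta/\varepsilon).$$

*Proof of Theorem 2.* Let $\Lambda_h(s)$ be the length of $\mathrm{TTTS}_h$ started from $s$. We show by induction on $h$ that
$$\Lambda_h(s)\le\tfrac83L+h\delta\tag{8}$$
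for every state $s$ and every policy $\pi$ from $s$ with finite length $L$ and error $\delta$. This is immediate if $h=0$ or $\varepsilon=0$.

From $s^i$ one can imitate $\pi$, supplying the stored outcome when it first requests arm $i$. Averaged over $s^i$, this policy has length $L-d_i$ and error $\delta$. The induction hypothesis gives $\mathbb E\Lambda_h(s^i)\le\frac83(L-d_i)+h\delta$. A check triggers a measurement with probability $\varepsilon$, so
$$\begin{aligned}\Lambda_{h+1}(s)&=\varepsilon+(1-\varepsilon)\Lambda_h(s)+\varepsilon\sum_i\psi_i\,\mathbb E\Lambda_h(s^i)\\&\le\tfrac83L+h\delta+\varepsilon\Big(1-\tfrac83\sum_i\psi_id_i\Big).\end{aligned}$$
By Lemma 5, the last term is at most $\delta$. This proves (8).

Now start from the prior. The error of $\mathrm{TTTS}_h$ is the mean of $\varepsilon$ after $h$ checks, which equals $\Lambda_{h+1}-\Lambda_h$. It is nonincreasing in $h$, because $\varepsilon$ is a concave function of the martingale $p$. It is therefore at most $\Lambda_h/h$, which gives the error bound.

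It follows also that $\mathrm{Risk}(n,\mathrm{TTTS}_h)=n(\Lambda_{h+1}-\gamma\Lambda_h)$. With $M=\lfloor8n/3\rfloor$, telescoping gives
$$\mathrm{Risk}(n,\tilde\pi)=\frac{n\gamma^{1-M}\Lambda_M}{\sum_{h<M}\gamma^{-h}}=\frac{\Lambda_M}{1-\gamma^M}\le\frac{\frac83(L+n\delta)}{1-\gamma^M}.$$
Finally, $-M\ln\gamma\ge\frac{8n-2}{3}\big(\frac1n+\frac1{2n^2}\big)\ge\frac83$. ∎

### C.1 Proof of Lemma 5

**Step 1: Resampling one arm.** Replace $Z_i$ by an independent posterior draw. The best arm changes only if $i$ is best in exactly one of the two configurations. With $X=\mathbb P_s(I^*=i\mid(\theta_j)_{j\ne i})$, this has probability $2\,\mathbb E[X(1-X)]\le2p_i(1-p_i)$.

**Step 2: The argument of O'Donnell et al. (2005).** Run the policy on $Z\sim\mathbb P_s$, and let $i_1,\dots,i_N$ be the distinct arms it measures, in order of first measurement. Let $Z'$ be an independent copy of $Z$. Form $Z^{(h)}$ from $Z$ by replacing coordinates $i_1,\dots,i_h$ with those of $Z'$.

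Condition on the policy's random seed and on its history up to the selection of $i_h$. Then $Z^{(h-1)}$ has law $\mathbb P_s$, since every coordinate observed so far has been replaced. Moreover, $Z^{(h)}$ is obtained from it by independently resampling arm $i_h$. Step 1 and a union bound give
$$\mathbb P\big(I^*(Z)\ne I^*(Z^{(N)})\big)\le2\sum_id_i\,p_i(1-p_i).$$
Given the complete history, $Z^{(N)}$ also has law $\mathbb P_s$. Thus $\mathbb P(\hat I=I^*(Z^{(N)}))=\mathbb Ep_{\hat I}$, and
$$1-\delta-\mathbb Ep_{\hat I}\le2\sum_id_i\,p_i(1-p_i).$$

For notation only, order the arms so that $p_1\ge p_2\ge\cdots$, and put $\Delta=p_1-p_2$. Since $\mathbb P(\hat I\ne1)\ge\varepsilon-\delta$, we have $\mathbb Ep_{\hat I}\le p_1-\Delta(\varepsilon-\delta)$. Hence
$$(1+\Delta)(\varepsilon-\delta)\le2\sum_id_i\,p_i(1-p_i).\tag{9}$$

**Step 3: Comparing with the TTTS probabilities.** Put $o_j=p_j/(1-p_j)$. By (3) and $(1-p_i)(1+o_i)=1$,
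$$2\psi_i=p_i(1-p_i)(1+o_i)\Big(1+\sum_{j\ne i}o_j\Big)\ge p_i(1-p_i)\Big(1+\sum_jo_j\Big).\tag{10}$$
We have $\varepsilon+p_2=1-\Delta$ and $p_2\le\varepsilon$, so $p_2\le(1-\Delta)/2$. Using $o_j\ge p_j$ for $j\ge3$,
$$\begin{aligned}\varepsilon\sum_{j\ge2}o_j&\ge\varepsilon^2+\frac{\varepsilon p_2^2}{1-p_2}=\varepsilon^2+p_2^2-\frac{\Delta p_2^2}{1-p_2}\\&\ge\frac{(1-\Delta)^2}{2}-\frac{\Delta(1-\Delta)^2}{2(1+\Delta)}=\frac{(1-\Delta)^2}{2(1+\Delta)}.\end{aligned}$$
Since $\varepsilon(1+o_1)=1$, it follows that
$$\varepsilon(1+\Delta)\Big(1+\sum_jo_j\Big)\ge1+\Delta+\frac{(1-\Delta)^2}{2}\ge\frac32.$$
Together with (10), this gives $\varepsilon(1+\Delta)\psi_i\ge\frac34p_i(1-p_i)$. Multiply by $d_i$, sum over $i$ and apply (9). ∎

## D Proof of Proposition 1

Fix $b>0$ and $\eta\in(0,1)$. Let $x_0=e^2-1$ and, while $x_j>0$,
$$x_{j+1}=\Big(x_j-\frac{2\eta}{b}\cdot\frac{1+x_j}{x_j}\Big)^+.$$
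Let $N$ be the first index with $x_N=0$. For $n$ large, define three independent arms.

- Arm 1 has $\theta_1=0$ and constant outcomes.
- Arm 2 has a hidden time $H\in\{1,\dots,N,\infty\}$ with $\mathbb P(j<H<\infty)=bx_j/n$. Its quality is $2$ if $H<\infty$ and $-1$ otherwise. Its outcomes are $Y_{2,j}=\mathbf 1(H\le j)$.
- Arm 3 has quality $1$ with probability $b/n$ and $-1$ otherwise. Its outcomes are constant.

Once arm 2 returns a one, $\varepsilon=0$. Suppose instead that it has returned exactly $j<N$ outcomes, all zero. As $n\to\infty$,
$$n\varepsilon\to b(1+x_j),\qquad \psi_2\to\frac{x_j}{2(1+x_j)}.$$
A further measurement of arm 2 lowers the mean of $n\varepsilon$ by an amount tending to $b(x_j-x_{j+1})$. The expected decrease per TTTS measurement thus has limit at most $\eta<1$. After $N$ zeros, nothing more can be learned.

There are finitely many values of $j$. So for large $n$, the number of measurements plus $n\varepsilon$ is a submartingale with bounded increments. By optional stopping, every stopping and deployment rule has risk at least the initial value of $n\varepsilon$, which tends to $e^2b$.

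A competing policy measures arm 2 exactly $N$ times. It deploys arm 2 if it sees a one, and arm 1 otherwise. Its risk is at most $N+b$.

Now let $b\to\infty$. Above any fixed level $\xi>0$, the decrements of $x_j$ are uniformly $O(1/b)$, so the number of steps divided by $b$ is a Riemann sum. Below $\xi$, at most $\xi b/(2\eta)+1$ steps remain. Letting $\xi\to0$ gives
$$\limsup_{b\to\infty}\frac Nb\le\int_0^{e^2-1}\frac{x}{2\eta(1+x)}\,dx=\frac{e^2-3}{2\eta}.$$
Finally, let $\eta\to1$. The lower bound on the ratio of risks tends to
$$\frac{e^2}{1+(e^2-3)/2}=\frac{2}{1-e^{-2}}.\qquad∎$$

## E Details for Section 2

The first example is an instance of the over-exploration described by Russo and Van Roy (2022). The comparison policy is a success-run rule of Berry et al. (1997).

Fix $n$ and let $k\to\infty$. Until some arm is measured twice, every posterior density is at most 2, and every arm has at least $k-n$ unmeasured competitors. Hence $p_i\le2/(k-n)$ for all $i$. The probability that either top-two candidate is ever a previously measured arm is therefore $O(n^2/k)$. Outside that event, every posterior mean stays at most $2/3$. Since $\mathbb E\theta^*=k/(k+1)$, the regret is at least $n/3-o(1)$.

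For the comparison, take $k\ge n$ and $h=\lceil\sqrt n\rceil$. Measure arms in turn, discarding each at its first failure, and deploy the first arm to give $h$ consecutive successes. Each trial succeeds with probability $1/(h+1)$ and uses at most $1+\ln h$ measurements on average. The deployed arm has posterior mean $1-1/(h+2)$. By Wald's identity, the cost is at most
$$(1+c)(h+1)(1+\ln h)+\frac n{h+2}=O(\sqrt n\ln n).$$
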